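# THE WORST-CASE DUALITY GAP OF INCLUSIVE-EXCLUSIVE WASSERSTEIN BALL LEARNING

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Wasserstein ambiguity set can be learned from sources that it should contain and sources that it should avoid. The learning problem is nonconvex, and the available general algorithm solves only its Lagrangian dual. We determine how large the duality gap can be for quadratic transport. Let $\nu$ be the radius penalty and $\mu>0$ the margin reward. When the dual margin is at least twice the dual squared radius, the worst-case gap per unit of squared radius is exactly $2\mu$ for $\nu\le\sqrt3\,\mu$, and exactly $(\nu+\mu)^2/(\nu-2\mu+2\sqrt{\nu^2+\mu^2})$ otherwise. The same formula, evaluated at the largest admissible exclusive weight, bounds the gap of every instance. The bound is achieved by a rounding procedure that needs only pairwise transport plans and one convex quadratic program. Matching instances are built from Hamming codes. Two distinct inclusive laws in the plane already realize the first constant, and more than 97% of the second.

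*2020 Mathematics Subject Classification.* 90C46, 90C26, 49Q22.

*Key words and phrases.* Wasserstein ambiguity set; exclusive evidence; duality gap; signed Wasserstein barycenter; rounding.

## 1. INTRODUCTION

Wasserstein distributionally robust optimization protects a decision against every law in a transport ball (Mohajerin Esfahani and Kuhn, 2018). When the target law has not been sampled, the ball must be inferred from other laws. Han (2026) fits it to *inclusive* sources, which should lie inside, and *exclusive* sources, which should lie beyond a margin. For quadratic transport, he reduces this model to a convex program when the sources are univariate or are translations and scalings of one law. For other sources, he solves the Lagrangian dual by cutting planes with a signed-barycenter oracle. He notes that a duality gap may remain, but gives neither an instance with a gap nor an a priori bound on it.

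Related work does not settle this. The Hilbert-space model has a convex reformulation (Liu et al., 2026). Research on signed barycenters concerns the inner problem at fixed weights (Tornabene et al., 2025; Jacobs and Zhou, 2026). The closest work in technique is Gallouët et al. (2026), who use maximal covariance and convex order to obtain convex duals when just one weight is positive. Classical gap estimates (Aubin and Ekeland, 1976) rely on a separable structure that this model lacks.

**Problem 1** (The price of dualization). *For arbitrary multivariate sources, by how much can the value of the best Wasserstein ball exceed the dual value? Can a ball meeting that bound be built from a dual solution?*

We answer both questions for quadratic transport, in terms of the constant

$$
\Gamma(\nu,\beta):=\begin{cases}2\beta, & \nu\le\sqrt3\,\beta,\\[4pt] \dfrac{(\nu+\beta)^2}{\nu-2\beta+2\sqrt{\nu^2+\beta^2}}, & \nu>\sqrt3\,\beta.\end{cases}\tag{1.1}
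$$

The paper makes three contributions.

1. We round a dual solution to a ball at a cost of at most $\Gamma$ times its squared radius. No factor grows with the dimension, the number of sources, or the distance to the exclusive sources.
2. We prove that $\Gamma$ is optimal for all admissible $\nu,\mu>0$. Thus strong duality fails already in the plane, and the change of regime at $\nu=\sqrt3\,\mu$ is a property of the model itself.
3. We deduce that any average of squared Wasserstein distances has a ball between its sublevel sets at levels $\rho$ and $3\rho$, and that the factor 3 is optimal.

Section 2 interprets the dual. Section 3 gives the rounding procedure and Section 4 the matching instances. Section 5 lists what remains open. All proofs are in Appendix A.

## 2. METHODOLOGY

**2.1. Wasserstein Geometry.** All laws belong to $\mathcal P_2(\mathbb R^d)$. We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the $L^2$ norm and inner product of random vectors. Let $\mathsf M(\mathbb P)$ be the second moment of $\mathbb P$, and define the maximal covariance

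$$
\mathsf C(\mathbb P,\mathbb Q):=\max\{\langle X,Y\rangle: X\sim\mathbb P,\ Y\sim\mathbb Q\}.
$$

Then

$$
\mathcal W_2^2(\mathbb P,\mathbb Q)=\mathsf M(\mathbb P)+\mathsf M(\mathbb Q)-2\,\mathsf C(\mathbb P,\mathbb Q).\tag{2.1}
$$

The gluing lemma (Ambrosio et al., 2008) and Cauchy–Schwarz give

$$
|\mathsf C(\mathbb P,\mathbb Q)-\mathsf C(\mathbb P',\mathbb Q)|\le \mathcal W_2(\mathbb P,\mathbb P')\sqrt{\mathsf M(\mathbb Q)}.\tag{2.2}
$$

Each set $\{\mathsf M\le K\}$ is weakly compact, and $\mathsf C(\mathbb P,\cdot)$ is weakly continuous on it. Indeed, this function is $\mathcal W_1$-Lipschitz when $\mathbb P$ has bounded support, and (2.2) handles general $\mathbb P$ by truncation.

**2.2. The Model and Its Dual.** There are $N^+$ inclusive laws $\mathbb P_i^+$ and $N^-$ exclusive laws $\mathbb P_j^-$, and $N=N^++N^-$. We work in the nondegenerate regime of Han (2026):

$$
\nu,b>0,\qquad 0\le\mu\le bN^-/N,\qquad \nu+\mu<N^+/N.\tag{2.3}
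$$

A center $\mathbb Q$ has the cost vector $u(\mathbb Q)\in\mathbb R^N$ with entries $u_k^\pm=\mathcal W_2^2(\mathbb P_k^\pm,\mathbb Q)$. For a squared radius $\rho$ and a margin $t$, the objective is

$$
F(u,\rho,t)=\nu\rho-\mu t+\frac1N\sum_i(u_i^+-\rho)_++\frac bN\sum_j(\rho+t-u_j^-)_+.
$$

Put $L(\alpha,u)=\sum_i\alpha_i^+u_i^+-\sum_j\alpha_j^-u_j^-$ and

$$
\mathcal A=\Big\{\alpha:\ 0\le\alpha_i^+\le\tfrac1N,\ \ 0\le\alpha_j^-\le\tfrac bN,\ \ \sum_i\alpha_i^+-\sum_j\alpha_j^-=\nu,\ \ \sum_j\alpha_j^-\ge\mu\Big\}.
$$

By linear programming duality,

$$
H(u):=\min_{\rho\in\mathbb R,\ t\ge0}F(u,\rho,t)=\max_{\alpha\in\mathcal A}L(\alpha,u).
$$

For $u\ge0$, minimizers have $\rho\ge0$, since otherwise $(0,(\rho+t)_+)$ is strictly better (Han, 2026, Theorem 2). The primal and dual values are therefore

$$
v_P=\inf_{\mathbb Q}H(u(\mathbb Q)),\qquad v_D=\sup_{\alpha\in\mathcal A}\inf_{\mathbb Q}L(\alpha,u(\mathbb Q)).
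$$

On $\mathcal A$, the total exclusive weight $\sum_j\alpha_j^-$ lies between $\mu$ and

$$
\bar\mu:=\min\{bN^-/N,\ N^+/N-\nu\}.
$$

**2.3. Randomized Centers.** As usual, dualizing amounts to convexifying the set of cost vectors.

**Definition 1** (Randomized ball). *A randomized center $\Psi$ is a finite list of laws $\mathbb Q_l$ with positive weights $w_l$ summing to one. We define $u(\Psi)$, $\mathsf M(\Psi)$ and $\mathsf C(\mathbb P,\Psi)$ as the $w$-averages of their values at the $\mathbb Q_l$. A randomized ball is a triple $(\Psi,\rho,t)$ with $\rho,t\ge0$, and its value is $F(u(\Psi),\rho,t)$.*

**Lemma 1** (Meaning of the Dual). *The least value of a randomized ball is attained and equals $v_D$. See Appendix A.1.*

The gap scales like a squared length, so it needs a unit. We use the *soft squared radius*

$$
\bar\rho(\Psi):=\min_{\rho\in\mathbb R}\Big\{\rho+\frac1{N(\nu+\mu)}\sum_i\big(u_i^+(\Psi)-\rho\big)_+\Big\}=\max_\lambda\sum_i\lambda_iu_i^+(\Psi),\tag{2.4}
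$$

where $\lambda$ ranges over probability vectors with entries at most $1/(N(\nu+\mu))$. It lies between the mean and the maximum of the inclusive costs. For an optimal randomized ball with positive margin and no inclusive violation, it equals $\rho$.

**2.4. The Gap Constant.** For $\nu,\beta\ge0$, not both zero, and $\tau\in[0,1]$, define

$$
q_\tau(A,B):=2(\nu+\beta)\sqrt{\tau(1-\tau)}\,AB+\big(2\beta-(\nu+2\beta)\tau\big)B^2.\tag{2.5}
$$

**Lemma 2** (Variational Formula). *The maximum of $q_\tau(A,B)$ over $\tau\in[0,1]$ and $A,B\ge0$ with $A^2+B^2=1$ is $\Gamma(\nu,\beta)$. The function $\Gamma(\nu,\cdot)$ is nondecreasing and 2-Lipschitz. See Appendix A.2.*

## 3. ROUNDING STRATEGY

**3.1. Two Barycentric Projections.** If $\Psi$ is replaced by one of its centers, the triangle inequality bounds the lost margin only by a quantity that grows with the distance to the exclusive sources. We instead build a center for which the loss is uniform over all laws.

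Draw a label $\ell$ with distribution $w$. Given $\ell=l$, draw $Y\sim\mathbb Q_l$, and for each $i$ draw $X_i$ so that $(X_i,Y)$ is an optimal coupling of $\mathbb P_i^+$ and $\mathbb Q_l$. Then each $X_i$ is independent of $\ell$, and $\|X_i-Y\|^2=u_i^+(\Psi)$. For a probability vector $\theta\in\mathbb R^{N^+}$, set

$$
Z_i=\mathbb E[Y\mid X_i],\qquad C_\theta=\sum_i\theta_i\,\mathbb E[Z_i\mid \ell,Y],\qquad m_\theta=\|Y\|^2-\|C_\theta\|^2.\tag{3.1}
$$

The passage from $X_i$ to $Z_i$ is the familiar fixed-point step for barycenters (Álvarez-Esteban et al., 2016). The second conditional expectation brings all these steps back to a common reference.

**Lemma 3** (Projection Estimates).

*(i) For every $\theta$ and every $\mathbb P\in\mathcal P_2(\mathbb R^d)$,*

$$
\mathcal W_2^2(\mathbb P,\operatorname{Law}C_\theta)\ge\sum_lw_l\mathcal W_2^2(\mathbb P,\mathbb Q_l)-m_\theta.
$$

*(ii) For every $\theta$ and all $\nu,\beta\ge0$, not both zero,*

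$$
(\nu+\beta)\sum_i\theta_i\big(\|X_i-C_\theta\|^2-u_i^+(\Psi)\big)+\beta m_\theta\le\Gamma(\nu,\beta)\sum_i\theta_iu_i^+(\Psi).
$$

*See Appendix A.3.*

**3.2. Rounding Algorithm.** Define the surrogate costs

$$
\tilde u_i^+(\theta)=\|X_i-C_\theta\|^2,\qquad \tilde u_j^-(\theta)=u_j^-(\Psi)-m_\theta.
$$

Each equals $\|C_\theta\|^2$ plus an affine function of $\theta$. Adding a constant to all costs raises $H$ by $\nu$ times that constant. Minimizing $H(\tilde u(\theta))$ is therefore a convex quadratic program, by the same cancellation that Liu et al. (2026) and Han (2026) use.

---

**Algorithm 1** Rounding a Randomized Center

**Input:** The sources, parameters satisfying (2.3), and a randomized center $\Psi$.

**Output:** A ball $(\widehat{\mathbb Q},\hat\rho,\hat t)$ and its value $\hat v$.

1. Compute an optimal coupling of each $\mathbb P_i^+$ with each $\mathbb Q_l$, and form (3.1).
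2. Find a probability vector $\hat\theta$ minimizing $H(\tilde u(\theta))$, and set $\widehat{\mathbb Q}=\operatorname{Law}C_{\hat\theta}$.
3. Minimize $F(u(\widehat{\mathbb Q}),\rho,t)$ over $\rho,t\ge0$, obtaining $(\hat\rho,\hat t)$ and $\hat v$.

---

**Theorem 4** (Duality Gap Bound). *Assume (2.3), and let $(\Psi,\rho,t)$ be a randomized ball of value $v$. Algorithm 1 returns a ball with*

$$
\hat v\le v+\Gamma(\nu,\bar\mu)\,\bar\rho(\Psi).\tag{3.2}
$$

*If $t\ge2\bar\rho(\Psi)$, then*

$$
\hat v\le v+\Gamma(\nu,\mu)\,\bar\rho(\Psi).\tag{3.3}
$$

*In particular, for an optimal randomized ball these bounds hold with $v_P$ in place of $\hat v$ and $v_D$ in place of $v$. See Appendix A.4.*

Han's cutting-plane method supplies an input at every iteration. By linear programming duality, the multipliers of its cuts weight the stored centers into a randomized center whose value is the current master value. Rounding requires no further oracle call. If the stored centers are finitely supported, $\widehat{\mathbb Q}$ has at most as many atoms as they have in total.

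**3.3. Barycentric Ambiguity Sets.** By Lemma 1, the dual actually fits a set of the form

$$
\mathcal B_\Psi(\rho):=\Big\{\mathbb P:\ \sum_lw_l\mathcal W_2^2(\mathbb P,\mathbb Q_l)\le\rho\Big\}.
$$

Such sets were studied as ambiguity sets by Lau and Liu (2022). In a Hilbert space they would be balls.

**Corollary 5** (Sharp Sandwich). *If $\mathcal B_\Psi(\rho)$ is nonempty, some Wasserstein ball $\mathcal U$ satisfies $\mathcal B_\Psi(\rho)\subseteq\mathcal U\subseteq\mathcal B_\Psi(3\rho)$. The factor 3 cannot be lowered, even for $d=2$. See Appendix A.7.*

## 4. EXACTNESS OF THE GAP CONSTANT

For $d=1$ there is no gap, because averaging the quantile functions of the $\mathbb Q_l$ lowers all costs by the same nonnegative amount. In higher dimensions, the following objects make Lemma 3 tight.

**Definition 2** (Configuration). *Let $0<\sigma<1$ and $\varepsilon\ge0$. A $(\sigma,\varepsilon)$-configuration consists of finitely supported laws $\mathbb U_1,\dots,\mathbb U_n$ and $\mathbb Q_1,\dots,\mathbb Q_n$ on the unit sphere with two properties.*

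*(i) $\mathsf C(\mathbb U_i,\mathbb Q_l)=\sigma$ for all $i,l$.*

*(ii) If $\bar\xi$ is the average of one atom from each $\mathbb U_i$, and $\bar\zeta$ the average of one atom from each $\mathbb Q_l$, then $|\bar\xi|\le\sigma+\varepsilon$ and $\bar\xi^\top\bar\zeta\le\sigma^3+\varepsilon$.*

**Lemma 6** (Polygons and Hamming Codes). *For every integer $k\ge2$, there is a $(\cos\frac{\pi}{2k},0)$-configuration with $d=n=2$. For every $\sigma\in(0,1)$ and $\varepsilon>0$, there is a $(\sigma,\varepsilon)$-configuration in some dimension. See Appendix A.5.*

We take dilations of the $\mathbb U_i$ as inclusive sources. The exclusive sources include magnified averages of the inclusive ones. In effect, they limit a single center to covariance $\sigma^3$ with the $\mathbb U_i$, whereas a randomized center reaches $\sigma$.

**Theorem 7** (Exactness). *Let $\nu,\mu>0$ with $\nu+\mu<1$, and let $\gamma<\Gamma(\nu,\mu)$. There are a dimension $d$, a parameter $b$, and finitely supported sources satisfying (2.3) such that every optimal randomized ball $(\Psi,\rho,t)$ has*

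$$
t\ge2\bar\rho(\Psi)>0\qquad\text{and}\qquad v_P-v_D>\gamma\,\bar\rho(\Psi).
$$

*Moreover, $\bar\mu$ can be taken arbitrarily close to $\mu$. If $\nu\le\sqrt3\,\mu$, or if $\gamma\le0.97\,\Gamma(\nu,\mu)$, then $d=2$ and two distinct inclusive laws suffice. See Appendix A.6.*

Hence no rounding procedure can improve the function $\Gamma$ in (3.2) or (3.3). Since $\Gamma(\nu,0)=\nu/3$, the worst-case gap does not vanish as the margin reward tends to zero.

## 5. CONCLUDING REMARKS

For quadratic transport, the dual underestimates the learning problem by at most an explicit multiple of the squared radius. A quadratic program recovers a ball meeting this bound, and the multiple is optimal.

Three questions remain. For $\nu>\sqrt3\,\mu$, we locate the constant in a fixed dimension $d\ge2$ only to within 3%. Our extremal instances use many exclusive sources and a large $b$, so the constant may be smaller when these are fixed. Finally, the argument relies on orthogonality in $L^2$ and does not cover other transport orders.

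## APPENDIX A. PROOFS

We use Sion's theorem in the following form: for a continuous convex–concave function on a product of convex sets, one of them compact, the infimum and supremum may be exchanged.

**A.1. Proof of Lemma 1.** The vectors $u(\Psi)$ form the convex hull of the vectors $u(\mathbb Q)$, and $\mathcal A$ is compact. Sion's theorem gives $v_D=\inf_\Psi H(u(\Psi))$.

Take a minimizing sequence. By Carathéodory's theorem, we may assume that each term has at most $N+1$ centers. By (2.1),

$$
H(u(\Psi))=\nu\,\mathsf M(\Psi)+H\Big(\big(\mathsf M(\mathbb P_k^\pm)-2\,\mathsf C(\mathbb P_k^\pm,\Psi)\big)_k\Big).
$$

Since $H$ is Lipschitz and $|\mathsf C(\mathbb P,\Psi)|\le\sqrt{\mathsf M(\mathbb P)\mathsf M(\Psi)}$, the moments $\mathsf M(\Psi)$ stay bounded. Pass to a subsequence along which the weights converge.

A center whose weight vanishes contributes nothing to $\mathsf C$ in the limit, because $|w_l\mathsf C(\mathbb P,\mathbb Q_l)|\le\sqrt{w_l\mathsf M(\mathbb P)\mathsf M(\Psi)}$. The other centers have bounded second moments, so they converge weakly along a further subsequence. Continuity of $\mathsf C$ and lower semicontinuity of $\mathsf M$ show that the limit is optimal. ∎

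**A.2. Proof of Lemma 2.** Put $a=\nu+\beta$ and $c=\nu+2\beta$. For $g>0$, the inequality $q_\tau\le g(A^2+B^2)$ holds for all $A,B\ge0$ exactly when the determinant

$$
\Delta(g,\tau):=g(g-2\beta+c\tau)-a^2\tau(1-\tau)=a^2\tau^2-(a^2-cg)\tau+g(g-2\beta)
$$

is nonnegative. Taking $\tau=0$ forces $g\ge2\beta$.

The condition $\nu\le\sqrt3\,\beta$ is equivalent to $a^2\le2\beta c$. In that case $g=2\beta$ works for every $\tau$.

Otherwise $2\beta<a^2/c$. For $g\in[2\beta,a^2/c]$, the minimum over $\tau$ occurs at $(a^2-cg)/(2a^2)$ and equals

$$
g(g-2\beta)-\frac{(a^2-cg)^2}{4a^2}.
$$

On this interval, the expression increases strictly from a negative to a positive value. At its zero, $h=a^2/g$ solves $(h-c)^2=4a^2-8\beta h$, whose only positive root is $\nu-2\beta+2\sqrt{\nu^2+\beta^2}$. This proves the formula. For later use, in this second regime we have

$$
\Delta(\Gamma,\tau)=a^2(\tau-\tau^*)^2,\qquad \tau^*:=\frac{a^2-c\Gamma}{2a^2}>0.\tag{A.1}
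$$

Finally, the coefficient of $\beta$ in (2.5) is $2\sqrt{1-\tau}\,B\,(\sqrt\tau A+\sqrt{1-\tau}\,B)$. It lies in $[0,2]$ when $A^2+B^2=1$, which gives the last assertion. ∎

**A.3. Proof of Lemma 3.** (i) Write $\Phi(V)=\mathsf C(\mathbb P,\operatorname{Law}V)$. We use two standard properties of this functional (cf. Gallouët et al., 2026, Section 2).

First, $\Phi$ is convex. To see this, couple $X\sim\mathbb P$ optimally with a convex combination, on an extension of the probability space, and expand the inner product.

Second, $\Phi(V')\le\Phi(V)$ whenever $V'$ is a conditional expectation of $V$. Indeed, couple $X$ optimally with $V'$, conditionally independently of $V$ given $V'$. Then $\langle X,V'\rangle=\langle X,V\rangle$.

Let $f_{il}(x)=\mathbb E[Y\mid X_i=x,\ \ell=l]$. Since $X_i$ is independent of $\ell$, we have $Z_i=\sum_lw_lf_{il}(X_i)$, and $f_{il}(X_i)$ has the law of a conditional expectation of a $\mathbb Q_l$-distributed vector. Hence

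$$
\Phi(C_\theta)\le\sum_i\theta_i\Phi(Z_i)\le\sum_{i,l}\theta_iw_l\,\Phi(f_{il}(X_i))\le\mathsf C(\mathbb P,\Psi).
$$

By (2.1), this is (i).

(ii) Let $I\sim\theta$ be independent of all other variables. Put

$$
U=X_I-Z_I,\qquad V=Z_I-Y,\qquad \bar V=\mathbb E[V\mid\ell,Y]=C_\theta-Y,
$$

and let $A=\|U\|$ and $B=\|V\|$. Since $Z_I=\mathbb E[Y\mid I,X_I]$, we have $\langle U,V\rangle=0$. Thus $\sum_i\theta_iu_i^+(\Psi)=A^2+B^2$.

As $\bar V$ is an orthogonal projection of $V$, there is $\tau\in[0,1]$ with $\langle V,\bar V\rangle=\|\bar V\|^2=\tau B^2$. Applying Pythagoras to both conditional expectations gives

$$
m_\theta=\|Y-Z_I\|^2+\|Z_I-C_\theta\|^2=(2-\tau)B^2.
$$

Also,

$$
\|X_I-C_\theta\|^2=\|U+V-\bar V\|^2=A^2+(1-\tau)B^2-2\langle U,\bar V-\tau V\rangle,
$$

and $\|\bar V-\tau V\|^2=\tau(1-\tau)B^2$. By Cauchy–Schwarz, the left side of (ii) is at most $q_\tau(A,B)$. Lemma 2 bounds this by $\Gamma(\nu,\beta)(A^2+B^2)$. ∎

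**A.4. Proof of Theorem 4.** The true inclusive costs of $\operatorname{Law}C_\theta$ are at most $\tilde u_i^+(\theta)$. By Lemma 3(i), its exclusive costs are at least $\tilde u_j^-(\theta)$. The function $L(\alpha,\tilde u(\theta))$ is linear in $\alpha$ and, for $\alpha\in\mathcal A$, convex in $\theta$. Sion's theorem gives

$$
\hat v\le\min_\theta H(\tilde u(\theta))=\max_{\alpha\in\mathcal A}\min_\theta L(\alpha,\tilde u(\theta)).
$$

Fix $\alpha\in\mathcal A$, put $\beta=\sum_j\alpha_j^-\in[\mu,\bar\mu]$, and choose $\theta=\alpha^+/(\nu+\beta)$. This vector is admissible in (2.4), so Lemma 3(ii) yields

$$
L(\alpha,\tilde u(\theta))\le L(\alpha,u(\Psi))+\Gamma(\nu,\beta)\,\bar\rho(\Psi).
$$

Bounding each weighted hinge from below by its multiplier times its argument gives $v\ge L(\alpha,u(\Psi))+(\beta-\mu)t$. Therefore

$$
\hat v\le v+\max_{\mu\le\beta\le\bar\mu}\big\{\Gamma(\nu,\beta)\,\bar\rho(\Psi)-(\beta-\mu)t\big\}.
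$$

Monotonicity of $\Gamma(\nu,\cdot)$ gives (3.2), and its Lipschitz bound gives (3.3). The last assertion follows from Lemma 1. ∎

**A.5. Proof of Lemma 6.**

*Polygons.* Identify $\mathbb R^2$ with $\mathbb C$, and put $\vartheta=\pi/(2k)$ and $\sigma=\cos\vartheta$. Let $\mathbb U_1,\mathbb Q_1,\mathbb U_2,\mathbb Q_2$ be uniform on the points $e^{\mathrm ij\vartheta}$ with $j\equiv0,1,2,3\pmod4$, respectively.

For odd $j$ we have $|\cos j\vartheta|\le\sigma$. A rotation by $\vartheta$ or $-\vartheta$ carries $\mathbb U_i$ to $\mathbb Q_l$, so property (i) holds. The averages in (ii) have the form

$$
\bar\xi=\cos(j_1\vartheta)\,e^{\mathrm ij_2\vartheta},\qquad \bar\zeta=\cos(j_3\vartheta)\,e^{\mathrm ij_4\vartheta},
$$

with $j_1,j_2,j_3$ odd and $j_4$ even. Thus $|\bar\xi|\le\sigma$. Moreover, $\bar\xi^\top\bar\zeta$ is a product of three cosines of odd multiples of $\vartheta$, and so is at most $\sigma^3$.

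*Hamming codes.* Let $G=\mathbb F_2^k$ and $n=2^k$. Choose unit vectors $e_0,e_1\in\mathbb R^2$ with $e_0^\top e_1=\sigma$. To each subset $J\subseteq G$ assign the unit vector $\xi_J=\bigotimes_{g\in G}e_{\mathbf 1\{g\in J\}}$, so that

$$
\xi_J^\top\xi_K=\sigma^{|J\triangle K|}.
$$

For $i,l\in G$, let $\mathbb U_i$ be uniform on the $\xi_J$ with $|J|$ even and $\sum_{g\in J}g=i$. Let $\mathbb Q_l$ be uniform on the $\xi_K$ with $|K|$ odd and $\sum_{g\in K}g=l$. These families of subsets are the cosets of the extended Hamming code (Hamming, 1950).

An even set and an odd set differ in at least one element, and $J\mapsto J\triangle\{i+l\}$ is a bijection between the two cosets. This proves (i).

Now choose a set $J_i$ from each even coset and a set $K_l$ from each odd coset. Distinct $J_i$ differ in at least two elements, so $|\bar\xi|^2\le\sigma^2+1/n$.

Let $d_l$ count the indices $i$ with $|J_i\triangle K_l|=1$. Two vertices of a hypercube have at most two common neighbors, so $\sum_l\binom{d_l}2\le2\binom n2$. By convexity, the mean of the $d_l$ is at most $1+\sqrt{2n}\le3\sqrt n$. All other pairs $(J_i,K_l)$ differ in at least three elements, so $\bar\xi^\top\bar\zeta\le\sigma^3+3/\sqrt n$. Hence (ii) holds once $3/\sqrt n\le\varepsilon$. ∎

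**A.6. Proof of Theorem 7.** Put $a=\nu+\mu$ and $c=\nu+2\mu$. Fix $\sigma\in(0,1)$ and $x>0$, to be chosen at the end, with

$$
a\sigma x\ge\nu.\tag{A.2}
$$

Take $(\sigma,\varepsilon)$-configurations and let $\varepsilon\downarrow0$. All error terms below depend only on $\varepsilon,\sigma,x,\nu,\mu$.

*The sources.* Let $\mathbb P_i^+$ be the dilation of $\mathbb U_i$ by $x$, and let $\Psi_0$ weight the $\mathbb Q_l$ equally. Every inclusive cost of $\Psi_0$ equals $\rho_0:=1+x^2-2\sigma x>0$.

Let $\mathcal D$ be the set of laws of $\frac1n\sum_iX_i$ over all couplings with $X_i\sim\mathbb P_i^+$. These laws live on a common finite set, so $\mathcal D$ contains a finite $\varepsilon$-net for $\mathcal W_2$. By Definition 2(ii), every $\mathbb D\in\mathcal D$ satisfies

$$
\sqrt{\mathsf M(\mathbb D)}\le x(\sigma+\varepsilon),\qquad \mathsf C(\mathbb D,\Psi_0)\le x(\sigma^3+\varepsilon).\tag{A.3}
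$$

Let $\mathcal V$ consist of this net, the laws $\mathbb P_i^+$, and the Dirac laws $\delta_e,\delta_{-e}$ for a unit vector $e$. For $S>1$ and $\mathbb V\in\mathcal V\setminus\{\delta_0\}$, let $s_{\mathbb V}>0$ solve

$$
s_{\mathbb V}^2\,\mathsf M(\mathbb V)-2s_{\mathbb V}\,\mathsf C(\mathbb V,\Psi_0)+1=S.
$$

Choose $S\ge\max\{\rho_0,1/\varepsilon\}$ so large that $\mu s_{\mathbb V}\ge2a$ for all these $\mathbb V$. The exclusive laws are the dilations of $\mathbb V$ by $s_{\mathbb V}$, so every exclusive cost of $\Psi_0$ equals $S$.

Repeat all inclusive laws equally often, and likewise all exclusive laws, so that $a<N^+/N<a+\varepsilon$. Set $b=\mu N$. Then (2.3) holds and $\bar\mu<\mu+\varepsilon$. Define

$$
h(\kappa):=c_0+\nu\kappa^2-2a\sigma x\kappa,\qquad c_0:=ax^2-\mu(S-1).
$$

The randomized ball $(\Psi_0,\rho_0,S-\rho_0)$ shows that

$$
v_D\le a\rho_0-\mu S=h(1).\tag{A.4}
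$$

*A lower bound for all centers.* For a randomized center $\Psi$, put

$$
r=\sqrt{\mathsf M(\Psi)},\qquad \phi=\frac1n\sum_{i=1}^n\mathsf C(\mathbb P_i^+,\Psi),\qquad \eta=\max_{\mathbb V\in\mathcal V}\big\{\mathsf C(\mathbb V,\Psi)-\mathsf C(\mathbb V,\Psi_0)\big\}.
$$

The laws $\delta_{\pm e}$ ensure that $\eta\ge0$ and that the maximum is attained at some $\mathbb V\ne\delta_0$. The corresponding exclusive cost is $S-1+r^2-2s_{\mathbb V}\eta$. Since $\bar\rho(\Psi)$ is at least the mean inclusive cost, we can write

$$
\bar\rho(\Psi)=x^2+r^2-2\phi+\chi,\qquad\chi\ge0.
$$

Choose $\alpha^+=a\lambda$ with $\lambda$ optimal in (2.4), and put exclusive weight $\mu$ on that single source. This multiplier lies in $\mathcal A$ and gives

$$
H(u(\Psi))\ge c_0+\nu r^2-2a\phi+4a\eta+a\chi.\tag{A.5}
$$

We now bound $\phi$ in three ways. For a single center $\mathbb Q$, gluing the optimal couplings along $\mathbb Q$ shows that $\phi\le\mathsf C(\mathbb D,\mathbb Q)$ for some $\mathbb D\in\mathcal D$.

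- By (A.3), $\phi\le x(\sigma+\varepsilon)r$ for a single center. Jensen's inequality extends this to every $\Psi$.
- Since $\mathbb P_i^+\in\mathcal V$, every $\Psi$ has $\phi\le\sigma x+\eta$.
- For a single center, replace $\mathbb D$ by a nearest point of the net. Then (2.2) and (A.3) give $\phi\le x(\sigma^3+\varepsilon)+\eta+\varepsilon r$.

Consequently,

$$
\phi-\eta\le\sigma x\min\{r,\kappa\}+\varepsilon(1+x)(1+r)
$$

holds with $\kappa=1$ for every randomized center, and with $\kappa=\sigma^2$ for every single center. Checking $r\ge\kappa$ and $r<\kappa$ separately, (A.2) gives

$$
c_0+\nu r^2-2a\sigma x\min\{r,\kappa\}\ge h(\kappa)+\nu(r-\kappa)^2.
$$

Substituting in (A.5), we obtain

$$
H(u(\Psi))\ge h(\kappa)+\nu(r-\kappa)^2+2a\eta+a\chi-2a\varepsilon(1+x)(1+r).\tag{A.6}
$$

*The gap.* Taking $\kappa=\sigma^2$ gives $v_P\ge h(\sigma^2)-O(\varepsilon)$. Put $\tau=1-\sigma^2$, and take $\beta=\mu$ in (2.5). By (A.4) and direct expansion,

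$$
v_P-v_D\ge2a\sigma x\tau-\nu\tau(2-\tau)-O(\varepsilon)=q_\tau(x-\sigma,\sqrt\tau)-O(\varepsilon).\tag{A.7}
$$

*The optimal randomized balls.* Let $(\Psi,\rho,t)$ be optimal. Combining (A.4) with (A.6) for $\kappa=1$ gives $r\to1$ and $\eta,\chi\to0$. Then (A.5) gives $\liminf\phi\ge\sigma x$, while $\phi\le\sigma x+\eta$. Therefore

$$
\bar\rho(\Psi)\to\rho_0=(x-\sigma)^2+\tau.\tag{A.8}
$$

We must have $\rho+t\ge\min_ju_j^-(\Psi)$, since otherwise increasing $t$ lowers $F$. We must also have $\rho\le\bar\rho(\Psi)$, since otherwise decreasing $\rho$ to a minimizer of (2.4), with $\rho+t$ fixed, lowers $F$. The triangle inequality through $\delta_0$ gives $\sqrt{u_j^-(\Psi)}\ge\sqrt S-1-r$. Hence $t\to\infty$, and $t\ge2\bar\rho(\Psi)>0$ for small $\varepsilon$.

By (A.7) and (A.8), it remains to choose $\sigma$ and $x$, subject to (A.2), so that

$$
\frac{q_\tau(x-\sigma,\sqrt\tau)}{(x-\sigma)^2+\tau}>\gamma.\tag{A.9}
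$$

*The case $\nu\le\sqrt3\,\mu$.* Use the polygons with $x=\sigma=\cos\frac\pi{2k}$. For large $k$, (A.2) holds because $a>\nu$. The ratio in (A.9) is $2\mu-c\tau$, which tends to $\Gamma=2\mu$.

*The case $\nu>\sqrt3\,\mu$.* For $\tau\in(0,1)$, let $g(\tau)\le\Gamma$ be the largest eigenvalue of the form $q_\tau$. It is the positive root of $\Delta(\cdot,\tau)$. Choose

$$
x=\sigma\Big(1+\frac{a\tau}{g(\tau)}\Big).
$$

Then $(x-\sigma,\sqrt\tau)$ is a corresponding eigenvector, and the ratio in (A.9) equals $g(\tau)$. If $g(\tau)\le a(1-\tau)$, then $\sigma x\ge1$ and (A.2) holds.

At fixed $a$, the coefficient of $\mu$ in $q_\tau$ is $(2-\tau)B^2\ge0$. Comparing with the endpoints $\mu=0$ and $\nu=\sqrt3\,\mu$ gives

$$
a/3\le\Gamma\le(\sqrt3-1)a<3a/4.\tag{A.10}
$$

By (A.1), $g(\tau^*)=\Gamma$ and $a(1-\tau^*)\ge(a+\Gamma)/2\ge\Gamma$. The Hamming configurations with $\sigma^2=1-\tau^*$ therefore give (A.9).

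*The planar bound for $\nu>\sqrt3\,\mu$.* The polygons with $k\ge3$ provide the values $\tau_k=\sin^2\frac\pi{2k}\le\frac14$. By (A.10), each satisfies $g(\tau_k)\le a(1-\tau_k)$. Factoring $\Delta(\cdot,\tau)$ in (A.1) yields

$$
\big(\Gamma-g(\tau)\big)\Big(\Gamma+\frac{a^2\tau(1-\tau)}{g(\tau)}\Big)=a^2(\tau-\tau^*)^2.
$$

Since $g(\tau)\le\Gamma$ and $\Gamma\ge a/3$, it follows that

$$
1-\frac{g(\tau)}\Gamma\le\frac{(\tau-\tau^*)^2}{1/9+\tau(1-\tau)}.
$$

By (A.1) and (A.10), $\tau^*\le1/3$. If $\tau^*\ge1/6$, take $\tau_3=1/4$, for which the right side is at most $1/43$.

If $\tau^*<1/6$, some $\tau_k$ with $k\ge4$ lies within $0.03$ of $\tau^*$. Indeed, $\tau_4>0.146$, $\tau_k\to0$, and

$$
\tau_k-\tau_{k+1}\le\frac{\pi^2}4\big(k^{-2}-(k+1)^{-2}\big)<0.06.
$$

The right side is then below $0.01$. In both cases $g(\tau_k)>0.97\,\Gamma$. ∎

**A.7. Proof of Corollary 5.** For a center $\mathbb Q$, define

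$$
\Lambda_{\mathbb Q}(\mathbb P):=\mathsf M(\mathbb P)+\mathsf M(\Psi)-2\,\mathsf C(\mathbb P,\mathbb Q).
$$

This differs from $\mathcal W_2^2(\mathbb P,\mathbb Q)$ by a constant, so its nonempty sublevel sets are balls.

Take finitely many $\mathbb P_i^+\in\mathcal B_\Psi(\rho)$. Lemma 3(ii) with $(\nu,\beta)=(0,1)$ gives

$$
\sum_i\theta_i\big(\|X_i-C_\theta\|^2+m_\theta\big)\le3\rho\qquad\text{for every }\theta.
$$

Each bracket is affine in $\theta$, so by Sion's theorem some $\theta$ makes all the brackets at most $3\rho$. Together with Lemma 3(i), this shows that $\mathbb Q=\operatorname{Law}C_\theta$ satisfies

$$
\mathsf M(\mathbb Q)\le\mathsf M(\Psi),\qquad \Lambda_{\mathbb Q}\ge\sum_lw_l\mathcal W_2^2(\cdot,\mathbb Q_l),\qquad \Lambda_{\mathbb Q}(\mathbb P_i^+)\le3\rho\ \text{ for all }i.
$$

These are closed conditions on a weakly compact set. By the finite intersection property, one $\mathbb Q$ satisfies them for all members of $\mathcal B_\Psi(\rho)$ at once. Take $\mathcal U=\{\Lambda_{\mathbb Q}\le3\rho\}$.

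For optimality, use the polygons of Lemma 6, which all have mean zero. Let $\Psi$ weight $\mathbb Q_1,\mathbb Q_2$ equally and put $\rho=2-2\sigma$, so that $\mathbb U_1,\mathbb U_2\in\mathcal B_\Psi(\rho)$. Suppose a ball with center $\mathbb Q$ and radius $R$ contains both laws. Couple $X_i\sim\mathbb U_i$ optimally with $Y\sim\mathbb Q$, and put $\bar X=(X_1+X_2)/2$. Then

$$
R^2\ge\|\bar X-Y\|^2+1-\|\bar X\|^2.
$$

Choose $z\in\mathbb R^2$ orthogonal to $\mathbb EY$ with $|z|^2=1-\|\bar X\|^2$. The law $\mathbb P$ of $\bar X+z$ lies in the ball. It has $\mathsf M(\mathbb P)=1$ and $\mathsf C(\mathbb P,\Psi)\le\sigma^3$, so

$$
\sum_lw_l\mathcal W_2^2(\mathbb P,\mathbb Q_l)\ge2-2\sigma^3=(1+\sigma+\sigma^2)\rho.
$$

The factor $1+\sigma+\sigma^2$ tends to 3 as $k\to\infty$. ∎
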